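\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\calO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{Fast tridiagonalization of banded matrices\\ with a prescribed starting vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the orthogonal reduction of a real symmetric $n\times n$ matrix of bandwidth $b$ to
tridiagonal form when the first column of the transformation is prescribed. This is the outcome of
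$n$ Lanczos steps. The cost of bulge chasing is quadratic in $n$, while the superfast methods of
computer algebra use exponentially ill-conditioned representations. We give a deterministic
algorithm that attains normwise backward error $\epsilon$ with $b^2n\polylog(n/\epsilon)$ bit
operations and returns the transformation in a factored form that can be applied quickly. Its core
is a nearly linear-time solution, with small forward error, of the inverse eigenvalue problem for
Jacobi matrices. The cost of this step depends polylogarithmically on the smallest eigenvalue gap
and on the size of the logarithms of the weights. Both algorithms use polylogarithmically many bits
of working precision.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be a symmetric matrix of bandwidth $b$ and let $v$ be a unit vector. This
paper is concerned with finding an orthogonal matrix $Q$ such that
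\begin{equation}\label{eq:problem}
 Q^TAQ=T=\begin{bmatrix}\alpha_1&\beta_1\\ \beta_1&\alpha_2&\ddots\\
 &\ddots&\ddots&\beta_{n-1}\\ &&\beta_{n-1}&\alpha_n\end{bmatrix},\qquad Qe_1=v .
\end{equation}
For $v=e_1$, the bulge chasing methods of Rutishauser~\cite{Ru} and Schwarz~\cite{Sch} obtain $T$
with $\calO(bn^2)$ operations. Later variants, such as successive band reduction~\cite{BLS}, make
much better use of the hardware but remain quadratic in $n$.

The condition $Qe_1=v$ makes $T$ encode the spectral measure of $A$ with respect to $v$, and several
applications rely on this. In electronic structure calculations, the entries of $T$ give the
continued fraction for the local density of states~\cite{HHK}. The leading submatrices of $T$ give
the Gauss quadrature rules for $v^Tf(A)v$~\cite{GM}. Even the case of diagonal $A$ is classical: it
asks for the Jacobi matrix with given spectral data or, equivalently, for the orthogonal polynomials
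of a discrete measure. The standard methods~\cite{dBG,GH,Ga} need $\calO(n^2)$ operations. The same
problem underlies polynomial least squares fitting on arbitrary real nodes~\cite{BNT}.

Fast algorithms for banded matrices have so far avoided~\eqref{eq:problem}. Kressner and
\v{S}u\v{s}njara~\cite{KS} compute spectral projectors directly from the banded matrix, using
hierarchically off-diagonal low-rank (HODLR) matrices, at a linear-polylogarithmic cost. Complete
eigendecompositions can be obtained from such projectors~\cite{SK}, or by combining
divide-and-conquer with the fast multipole method~\cite{GE,VXCB,OX}; see also~\cite{So}. These
methods lead from a banded matrix to its spectral data. What is missing for~\eqref{eq:problem} is a
fast way back.

In exact arithmetic, the way back is a continued fraction expansion, which the fast Euclidean
algorithm finds with $\calO(n\log^2n)$ operations~\cite{BGY}. However, it works with moments or
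monomial coefficients, and real Krylov matrices and positive definite Hankel matrices always have
exponentially large condition numbers~\cite{Be}. Compensating for this takes at least of the order of
$n$ bits per number, so the cost is quadratic again. Fast and accurate methods exist for particular
classes of analytic weight functions; see, e.g.,~\cite{TTO}. For general data we know of no earlier
algorithm with subquadratic bit complexity, even when $A$ is diagonal.

In this paper we show that nearly linear time suffices. For $\|A\|_2\le1$,
Theorem~\ref{thm:main} solves~\eqref{eq:problem} for a symmetric matrix within distance $\epsilon$ of
$A$, using $b^2n\polylog(n/\epsilon)$ bit operations. It makes no assumption on the spectrum or on $v$,
and it also covers symmetric HODLR matrices. For diagonal $A$ with entries in $[0,1]$ that are at least
$g$ apart, and a starting vector whose entries have moduli in $[e^{-W},e^W]$,
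Theorem~\ref{thm:jacobi} attains \emph{forward} error $\epsilon$ with $n\polylog(nW/(g\epsilon))$ bit
operations. These are complexity bounds for polylogarithmic working precision. We do not claim
stability in a fixed floating point format.

Our algorithm halves the range of polynomial degrees and represents the lower half in a Lagrange
basis, which makes all intermediate matrices Cauchy-like. Their conditioning depends on the
interpolation nodes. It is well known that Fekete or Leja points are good candidates~\cite{Re,BDSV},
and Leite, Saldanha, and Tomei~\cite{LST} have used a suitable ordering of the eigenvalues in a
reconstruction algorithm for Jacobi matrices. But the usual greedy selection already takes quadratic
time. Our main technical contribution is to find provably good nodes in nearly linear time. We
obtain them from a finite version of the constrained energy problem that governs the asymptotics of
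discrete orthogonal polynomials~\cite{Ra} and of Ritz values~\cite{Ku}.

The paper proceeds as follows. Section~\ref{sec:split} derives the recursion, and
Section~\ref{sec:cauchy} collects the required operations with Cauchy-like matrices. The selection
of nodes is the subject of Section~\ref{sec:nodes}. Section~\ref{sec:overall} assembles the algorithm
and proves the two main theorems.

\section{Computation of Jacobi matrices via divide-and-conquer}\label{sec:split}

\subsection{Setting}

Until Section~\ref{sec:banded}, the matrix to be reduced is diagonal. Its entries, the \emph{nodes},
satisfy
\begin{equation}\label{eq:data}
 0\le x_1<\dots<x_n\le1,\qquad x_{i+1}-x_i\ge g .
\end{equation}
Decreasing $g$, we may assume $g=2^{-J}\le1/n$ for an integer $J\ge1$. The unnormalized starting
vector $w$ has nonzero entries. It is stored through the signs of the $w_i$ and the numbers
$\log|w_i|\in[-W,W]$, where $W\ge2$.

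We count bit operations on a random access machine, use fixed point arithmetic, and assume that the
input can be read to any required number of bits. Given a target accuracy $0<\epsilon<1/2$, we set
$\ell=\log(nW/(g\epsilon))$. The symbol $\tO$ hides a fixed power of $\ell$. A quantity is called
\emph{moderate} if it is at most $\exp(\ell^{\calO(1)})$, and a \emph{tolerance} is a number in $(0,1)$
with moderate reciprocal. Thus an operation on moderate numbers, carried out to a given tolerance,
costs $\tO(1)$. Unmarked norms are $2$-norms, and $\one$ is the vector of all ones.

The recursion requires a more general inner product. Let $D$ be the diagonal matrix formed by $m$ of
the nodes, let $w\in\R^m$ have nonzero entries, and let $G\in\R^{m\times m}$ be symmetric positive
definite. By Gram--Schmidt orthogonalization, there are unique polynomials $p_j$ of degree $j$, with
leading coefficients $\gamma_j>0$, such that
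\[
 Y=Y(D,w,G):=\big[p_0(D)w,\ \dots,\ p_{m-1}(D)w\big]\qquad\text{satisfies}\qquad Y^TGY=I .
\]
For $m=n$ and $G=I$, the matrix $Q=Y$ solves~\eqref{eq:problem} with $A=D$ and $v=w/\|w\|$. The
three-term recurrence then gives
\begin{equation}\label{eq:beta}
 \beta_j=\gamma_{j-1}/\gamma_j>0 .
\end{equation}

The matrix $Y$ is insensitive to changes of $G$ and to entrywise relative changes of $w$.

\begin{lemma}\label{lem:perturb}
Let the spectrum of $G$ lie in $[1/\kappa,\kappa]$. Let $\widetilde G$ be symmetric and
$\widetilde w=(I+\Theta)w$ with $\Theta$ diagonal, where
$\|\widetilde G-G\|,\|\Theta\|\le\zeta\le1/(28m\kappa^2)$. Replacing $(w,G)$ by
$(\widetilde w,\widetilde G)$ changes $Y$ and each $\log\gamma_j$ by $\calO(m\kappa^3\zeta)$.
\end{lemma}
\begin{proof}
We have $\|Y\|^2\le\kappa$. The matrix $Y'=(I+\Theta)Y$ has the columns $p_j(D)\widetilde w$, and
$Y'^T\widetilde GY'=I+N$ with $\|N\|\le7\kappa^2\zeta$. Hence $\|N\|_F\le1/4$. Let $I+X$ be the upper
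triangular Cholesky factor of $I+N$. From $X+X^T=N-X^TX$ we get
$\sqrt2\|X\|_F\le\|N\|_F+\|X\|_F^2$. Continuity along $tN$, $0\le t\le1$, implies
$\|X\|_F\le\sqrt2\|N\|_F$. The new basis is $Y'(I+X)^{-1}$, and the new leading coefficients are
$\gamma_j/(1+X_{j+1,j+1})$.
\end{proof}

\subsection{Splitting the range of degrees}

Let $S$ be a set of $k$ indices, $0<k<m$, and let $S'$ be its complement. In block matrices we list
$S$ first. Define
\begin{equation}\label{eq:L}
 u_i=w_i\prod_{j\in S\setminus\{i\}}(x_i-x_j),\qquad
 C=\Big[\frac{u_i}{u_j\,(x_i-x_j)}\Big]_{i\in S',\,j\in S},\qquad
 L=\begin{bmatrix}I&0\\C&I\end{bmatrix},
\end{equation}
and
\begin{equation}\label{eq:G}
 \widehat G=L^TGL=\begin{bmatrix}G_1&G_{12}\\G_{12}^T&G_{22}\end{bmatrix},\qquad
 F=G_1^{-1}G_{12},\qquad G_2=G_{22}-G_{12}^TF .
\end{equation}

\begin{lemma}\label{lem:split}
With $Y_1=Y(D_S,w_S,G_1)$ and $Y_2=Y(D_{S'},u_{S'},G_2)$, it holds that
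\begin{equation}\label{eq:Y}
 Y(D,w,G)=\begin{bmatrix}I&0\\C&I\end{bmatrix}\begin{bmatrix}I&-F\\0&I\end{bmatrix}
 \begin{bmatrix}Y_1&0\\0&Y_2\end{bmatrix}.
\end{equation}
The leading coefficients for $Y$ are those for $Y_1$, followed by those for $Y_2$.
\end{lemma}
\begin{proof}
Let $\omega(x)=\prod_{j\in S}(x-x_j)$. For a polynomial $r$ of degree less than $k$, Lagrange
interpolation at the nodes of $S$ gives $r(D_{S'})w_{S'}=C\,r(D_S)w_S$. Moreover, $\omega(D)w$ vanishes
on $S$ and equals $u$ on $S'$. For every polynomial $q$, therefore,
\[
 (r+\omega q)(D)\,w=L\begin{bmatrix}r(D_S)w_S\\ q(D_{S'})u_{S'}\end{bmatrix}.
\]
Every vector in $\R^S$ has the form $r(D_S)w_S$, and $\omega$ is monic. Hence the columns on the
right-hand side of~\eqref{eq:Y} belong to polynomials of degrees $0,\dots,m-1$ with the stated leading
coefficients. They are $G$-orthonormal, because the first two factors transform $G$ by congruence
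into $\diag(G_1,G_2)$.
\end{proof}

Any set $S$ can be used in exact arithmetic. A poor choice, however, makes $C$ exponentially large,
and the same is then true for the condition number of $\widehat G$.

\section{Cauchy-like matrices}\label{sec:cauchy}

The tools in this section are known. We include proofs because we need their cost in bit operations.

\subsection{Fast summation}

A simple one-dimensional form of the multipole method~\cite{GR} is sufficient.

\begin{lemma}\label{lem:sum}
Let $\varphi(t)$ be $\log|t|$, $1/t$, or $1/t^2$. Consider at most $m$ sources $x_j$ with charges $z_j$
and at most $m$ targets $y_i$, all moderate. Suppose that $|y_i-x_j|$ is bounded below by a tolerance
$\delta$, except for pairs that are known to coincide. Omitting these pairs, all sums
$\sum_jz_j\varphi(y_i-x_j)$ can be computed to any tolerance with $\tO(m)$ operations.
\end{lemma}
\begin{proof}
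Round the points to a sufficiently fine grid. Halve an interval containing them until the cells are
shorter than $\delta/4$. This gives $\tO(1)$ levels, on which only nonempty cells are stored. For a
target, assign each source to the first level on which their cells are neither equal nor adjacent.
At most three source cells per level occur. The Taylor expansion about the center of such a cell
converges with ratio at most $1/3$, so $\tO(1)$ terms suffice. It is evaluated from the moments of the
charges in that cell, scaled by the cell size. Each source contributes to one cell per level, and all
numbers involved are moderate.
\end{proof}

\subsection{Generators and inversion}

Given $U,V\in\R^{m\times r}$ and $d\in\R^m$, there is exactly one matrix $M$ with
\begin{equation}\label{eq:gen}
 DM-MD=UV^T-VU^T,\qquad M\one=d ,
\end{equation}
and this matrix is symmetric. Indeed, the first equation holds trivially on the diagonal and
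determines the off-diagonal entries, after which the second determines the diagonal. We call $(U,V,d)$
a \emph{generator} of $M$ of length $r$. For a moderate generator, Lemma~\ref{lem:sum} multiplies $M$,
or a submatrix of $M$, with a vector in $\tO(rm)$ operations. It will be important that \emph{every}
triple is a generator. A generator affected by rounding is thus an exact generator of a nearby
symmetric matrix.

The following rules are standard in the theory of displacement structure; see, e.g.,~\cite{GKO}. We
list only $U$ and $V$, since $d$ is found from one product with $\one$.

\begin{lemma}\label{lem:rules}
Let $M=\big[\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\big]$ be positive definite
and satisfy~\eqref{eq:gen}. Set $E=\big[\begin{smallmatrix}-M_{11}^{-1}M_{12}\\I\end{smallmatrix}\big]$.
Then generators are given by
\begin{enumerate}
\item[(i)] the first block rows of $U$ and $V$ for $M_{11}$;
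\item[(ii)] $E^TU$ and $E^TV$ for the Schur complement $\Sigma=E^TME$;
\item[(iii)] $M^{-1}V$ and $M^{-1}U$ for $M^{-1}$;
\item[(iv)] $[L^TU,\ L^TMa]$ and $[L^TV,\ c]$ for $L^TML$, provided that $DL-LD=ac^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate. For (ii), multiply~\eqref{eq:gen} by $E^T$ and $E$ and use
$ME=\big[\begin{smallmatrix}0\\\Sigma\end{smallmatrix}\big]$. For (iii), multiply by $M^{-1}$ on both
sides. Part (iv) follows from
\[
 DL^TML-L^TMLD=-ca^TML+L^T(DM-MD)L+L^TMac^T.\qedhere
\]
\end{proof}

We invert by the recursion of Morf~\cite{Mo} and Bitmead and Anderson~\cite{BA}. The error analysis
follows the pattern used for dense recursive inversion in~\cite{DDH}.

\begin{lemma}\label{lem:inverse}
Let $M$ be positive definite and given by a generator of length $r=\tO(1)$. Suppose that $\|U\|$,
$\|V\|$, $\|M\|$, and $\|M^{-1}\|$ are moderate. Then the generator $(M^{-1}V,M^{-1}U,M^{-1}\one)$ of
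$M^{-1}$ can be computed to any tolerance $\zeta$ with $\tO(m)$ operations.
\end{lemma}
\begin{proof}
Split the indices into halves. Invert $M_{11}$ recursively, form the generator of $\Sigma$, and invert
$\Sigma$ recursively. Then apply
\[
 M^{-1}=\diag(M_{11}^{-1},0)+E\Sigma^{-1}E^T
\]
to $V$, $U$, and $\one$. Apart from the two recursive calls, this takes $\calO(r^2)$ fast summations.

Suppose that the spectrum of $M$ lies in $[1/\kappa,\kappa]$ and that $1,\|U\|,\|V\|\le\tau$. Put
$B=2\kappa\tau mr/g$. The spectra of $M_{11}$ and $\Sigma$ lie in the same interval. Each step outside
the recursive calls is a fixed expression in matrices of norm $B^{\calO(1)}$. The maps from a generator
to its matrix, and to the generator of the inverse, have local Lipschitz constants $B^{\calO(1)}$.

Each recursive call receives an exact generator of a nearby positive definite matrix. The error in its
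output is therefore at most its own tolerance plus $B^{\calO(1)}$ times the error in its input.
Consequently, it suffices to use the tolerance $\zeta/B^{c_0}$ in both calls and in all other steps,
where $c_0$ is an absolute constant.

For the subproblems, $\kappa$ and $\tau$ can be replaced by $2\kappa$ and $4\kappa^2\tau$. Over
$\lceil\log_2m\rceil$ levels, $\kappa$ grows by at most $2m$. Thus $\log\tau$, and then
$\log(1/\zeta)$, increase by $\tO(1)$ per level. All parameters stay moderate, and each level costs
$\tO(m)$.
\end{proof}

\section{Fast selection of interpolation nodes}\label{sec:nodes}

We now look for a set $S$ of prescribed size $k$ for which $C$ in~\eqref{eq:L} is polynomially
bounded. In this section the $m$ nodes are numbered in increasing order. A set maximizing
\begin{equation}\label{eq:fekete}
 \prod_{i\in S}|w_i|\prod_{i,j\in S,\ i<j}|x_i-x_j|
\end{equation}
would give $|C_{ij}|\le1$, since exchanging $j$ for $i$ multiplies~\eqref{eq:fekete} by $|C_{ij}|$. We
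relax this maximization to a convex problem, solve the relaxation, and round.

\subsection{A convex relaxation}

For $s>0$, let $\Delta_s$ be the matrix with entries $\max\{0,1-|x_i-x_j|/s\}$. We use a decomposition
of the logarithmic kernel that is familiar from multiplicative cascades~\cite{BM}:
\begin{equation}\label{eq:K}
 K=\Delta_1+\int_{g/2}^1\Delta_s\,\frac{ds}s .
\end{equation}
Since $g\le|x_i-x_j|\le1$ for $i\ne j$, integration gives
\[
 K_{ij}=-\log|x_i-x_j|\quad(i\ne j),\qquad K_{ii}=K_0:=1+\log(2/g).
\]
With $f_i=\log|w_i|$, the relaxation reads
\begin{equation}\label{eq:qp}
 z^*=\argmin_{z\in\calZ}\ \tfrac12z^TKz-f^Tz,\qquad \calZ=\{z\in[0,1]^m:\ \one^Tz=k\}.
\end{equation}
On indicator vectors, the objective is the negative logarithm of~\eqref{eq:fekete} plus a constant.
Lemma~\ref{lem:equiv} below shows that $K$ is positive definite, so $z^*$ is unique.

\subsection{A hierarchical preconditioner}

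For a partition $\calP$ of $\{1,\dots,m\}$ into intervals, define the symmetric matrix $B_\calP$ by
\[
 z^TB_\calP z=\sum_{I\in\calP}z(I)^2,\qquad z(I)=\sum_{i\in I}z_i .
\]
A \emph{hierarchy} is a sequence $\calP_0,\dots,\calP_J$ of such partitions with three properties:
$\calP_0$ has at most three blocks, each block of $\calP_j$ is the union of one or two blocks of
$\calP_{j+1}$ (its children), and $\calP_J$ consists of singletons. The matrix of the hierarchy is
$\sum_jB_{\calP_j}$.

Let $P$ be the matrix of the hierarchy obtained by repeatedly halving $\{1,\dots,m\}$, where singletons
are carried down to level $J$. This is possible because $m\le2^J$. We have $I\preceq P\preceq(J+1)mI$,
and a product with $P$ costs $\tO(m)$. Although $P$ ignores the positions of the nodes, it is a good
preconditioner for $K$. The next result is related to Haar preconditioners for the single layer
potential~\cite{Os}.

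\begin{lemma}\label{lem:equiv}
With $\rho=2(J+1)(2J+3)$, it holds that $\rho^{-1}P\preceq K\preceq\rho P$.
\end{lemma}
\begin{proof}
Let $H$ be the matrix of any hierarchy. Every interval $I$ is the disjoint union of those blocks
contained in $I$ that have no parent contained in $I$. There are at most three of them on level $0$
and at most two on every other level. Disjoint intervals use different blocks. The Cauchy--Schwarz
inequality therefore gives
\begin{equation}\label{eq:BH}
 B_\calP\preceq(2J+3)H\qquad\text{for every interval partition }\calP .
\end{equation}
Summing over levels, we obtain $P\preceq\frac\rho2H$ and, exchanging roles, $H\preceq\frac\rho2P$.

For $s\in[\frac12,1]$ and $y\in[0,s)$, group the nodes by the half-open cells of the grids
$y+2^{-j}s\mathbb Z$, $j=0,\dots,J$. By~\eqref{eq:data} this is a hierarchy; call its matrix $H_{s,y}$.
Averaging its $j$th term over $y$ gives $\Delta_{2^{-j}s}$. Hence~\eqref{eq:K} becomes
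\[
 K=\Delta_1+\int_{1/2}^1\Big(\frac1s\int_0^sH_{s,y}\,dy\Big)\frac{ds}s .
\]
The integral is $\log2$ times an average of hierarchy matrices, and $\frac12\le\log2\le1$. Finally,
$\Delta_1$ is an average of matrices $B_\calP$, so $0\preceq\Delta_1\preceq\frac\rho2P$
by~\eqref{eq:BH}.
\end{proof}

The advantage of $P$ over $K$ is that the constraints can be handled directly. The following
dynamic program is of the kind used for quadratic resource allocation on trees~\cite{HH}.

\begin{lemma}\label{lem:tree}
For moderate $q\in\R^m$, the minimizer of $\frac12z^TPz-q^Tz$ over $\calZ$ can be computed to any
tolerance with $\tO(m)$ operations.
\end{lemma}
\begin{proof}
Regard the blocks of the hierarchy, with their levels, as the vertices of a tree. Let $\clip$ denote
the projection onto $[0,1]$. A vector $z\in\calZ$ is optimal if, for some multiplier $\theta$,
\begin{equation}\label{eq:kkt}
 z_i=\clip\Big(q_i+\theta-\sum_{I\ni i,\ I\text{ not a leaf}}z(I)\Big),\qquad i=1,\dots,m .
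\end{equation}
For a leaf $I=\{i\}$, set $\phi_I(\theta)=\clip(q_i+\theta)$. For any other vertex $I$, let $\psi_I$ be
the sum of the functions $\phi$ of its children, and let $\phi_I(\theta)$ be the unique solution $t$ of
\begin{equation}\label{eq:phi}
 t=\psi_I(\theta-t).
\end{equation}
The graph of $\phi_I$ arises from that of $\psi_I$ by the shear $(\eta,t)\mapsto(\eta+t,t)$. By
induction, $\phi_I$ is nondecreasing, $1$-Lipschitz, and piecewise linear with at most $2|I|$
breakpoints. Its range is $[0,|I|]$. All these functions are obtained by merging sorted lists of
breakpoints, with $\calO(mJ)$ arithmetic operations.

At the root choose $\theta_I=\theta$ with $\phi_I(\theta)=k$. Pass the value $\theta_I-\phi_I(\theta_I)$
from each vertex to its children, and set $z_i=\phi_I(\theta_I)$ at the leaf $I=\{i\}$.
By~\eqref{eq:phi}, we have $z(I)=\phi_I(\theta_I)$ at all vertices. This proves $z\in\calZ$
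and~\eqref{eq:kkt}.

It remains to discuss rounding. As $P\succeq I$, the minimizer is $1$-Lipschitz in $q$, so we may round
$q$ to a binary grid of width $\zeta$. In each merge, we round the values of $\psi_I$ at its breakpoints
down to this grid. This preserves monotonicity, and the shear is then exact. Since
$t-\psi_I(\theta-t)$ has slope at least one in $t$, a uniform error in $\psi_I$ causes at most the same
error in $\phi_I$. All functions are thus accurate to $\calO(mJ\zeta)$.

The computed $\theta$ is an exact multiplier for a total mass $k'=k+\calO(mJ\zeta)$. The maps
$\theta\mapsto\theta-\phi_I(\theta)$ are nondecreasing and $1$-Lipschitz. Hence the downward pass adds
an error $\calO(mJ^2\zeta)$ to each entry. Moreover, each $z_i$ is nondecreasing in $\theta$, so the
minimizers for $k'$ and $k$ differ by $|k'-k|$ in the $1$-norm.
\end{proof}

\subsection{Solving and rounding the relaxation}

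\begin{theorem}\label{thm:select}
Let the nodes satisfy~\eqref{eq:data}, let the numbers $|\log|w_i||$ be moderate, and let $0<k<m$. With
$\tO(m)$ operations one can find a set $S$ of size $k$ such that, for all $i\in S'$ and $j\in S$,
\[
 |u_i/u_j|\le(2e/g)^3\qquad\text{and hence}\qquad|C_{ij}|\le(2e)^3g^{-4}.
\]
\end{theorem}
\begin{proof}
We first approximate $z^*$. Starting from $(k/m)\one$, we iterate
\[
 z\ \longmapsto\ \argmin_{y\in\calZ}\ \tfrac12y^TPy-\big(Pz-\rho^{-1}(Kz-f)\big)^Ty .
\]
This is the projection of $z-\rho^{-1}P^{-1}(Kz-f)$ onto $\calZ$ in the norm induced by $P$, and $z^*$
is a fixed point. By Lemma~\ref{lem:equiv}, the map is a contraction on $\R^m$ in that norm, with
factor $1-\rho^{-2}$. In particular, the accumulated error is at most $\rho^2$ times the largest error
of a single step. Each step costs $\tO(m)$ by Lemmas~\ref{lem:sum} and~\ref{lem:tree}. After
$\calO(\rho^2\log(mJ))$ steps, we have an approximation of $z^*$ with entrywise error at most
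$\delta=1/(8m)$.

Replace its entries that are at most $\delta$ by $0$, and those that are at least $1-\delta$ by $1$. The
resulting vector $z\in[0,1]^m$ satisfies $\|z-z^*\|_1\le1/4$, and $z_i=z_i^*$ whenever
$z_i^*\in\{0,1\}$. Now round the partial sums:
\[
 \chi_i=\Big\lfloor\tfrac12+\sum_{j\le i}z_j\Big\rfloor-\Big\lfloor\tfrac12+\sum_{j<i}z_j\Big\rfloor
 \in\{0,1\},\qquad S=\{i:\chi_i=1\}.
\]
Then $|S|=k$, and $\chi_i=z^*_i$ whenever $z_i^*\in\{0,1\}$. All partial sums of $\chi-z^*$ have modulus
at most one, and the total sum is zero. Each row of $K$ is nonnegative, increases up to the diagonal,
and decreases afterwards. Its total variation is therefore at most $2K_0$, and summation by parts gives
\begin{equation}\label{eq:disc}
 \|K(\chi-z^*)\|_\infty\le2K_0 .
\end{equation}

Let $i\in S'$ and $j\in S$. Then $z_i^*<1$ and $z_j^*>0$, so it is feasible to move mass from $j$ to
$i$. With $h=f-Kz^*$, optimality of $z^*$ implies $h_i\le h_j$. By~\eqref{eq:L} and~\eqref{eq:disc},
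\[
 \log|u_i|=f_i-(K\chi)_i\le h_i+2K_0,\qquad
 \log|u_j|=f_j-(K\chi)_j+K_0\ge h_j-K_0 .
\]
Thus $|u_i/u_j|\le e^{3K_0}=(2e/g)^3$.
\end{proof}

The bound of Theorem~\ref{thm:select} does not depend on $w$. This is essential, since the vector
$u_{S'}$ passed to the second subproblem may vary over exponentially many orders of magnitude even
if $w=\one$.

\section{Overall algorithm}\label{sec:overall}

\subsection{Diagonal matrices}

Algorithm~\ref{alg} combines the results of the previous sections.

\begin{algorithm}[ht]
\caption{$\textsc{Basis}(D,w,G)$}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $m$ nodes, the signs of $w_i$ and $\log|w_i|$, a generator of $G$.
\ENSURE $Y(D,w,G)$ in factored form and $\log\gamma_0,\dots,\log\gamma_{m-1}$.
\STATE If $m=1$, return $Y=\sign(w)/\sqrt G$ and $\log\gamma_0=-\log|w|-\frac12\log G$.
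\STATE Select $S$ with $|S|=\lfloor m/2\rfloor$ by Theorem~\ref{thm:select}.
\STATE Compute the signs of $u_i$ and $\log|u_i|$, which define $L$ in~\eqref{eq:L}.\label{l:u}
\STATE Compute generators of $\widehat G$, $G_1$, $G_1^{-1}$, and $G_2$ from~\eqref{eq:G}.\label{l:gen}
\STATE $Y_1\gets\textsc{Basis}(D_S,w_S,G_1)$ and $Y_2\gets\textsc{Basis}(D_{S'},u_{S'},G_2)$.
\STATE Return the factors in~\eqref{eq:Y} and the concatenated lists of $\log\gamma_j$.
\end{algorithmic}
\end{algorithm}

\noindent Two of its lines need an explanation.
\begin{description}
\item[line~\ref{l:u}] The logarithms are obtained from Lemma~\ref{lem:sum}, and the signs by counting
the nodes of $S$ to the right of $x_i$. With $\sigma=\max_{i\in S'}|u_i|$, let $a_i=u_i/\sigma$ on $S'$
and $c_j=\sigma/u_j$ on $S$, all other entries being zero. Then $DL-LD=ac^T$, and
Theorem~\ref{thm:select} gives
\begin{equation}\label{eq:mu}
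 \|a\|,\ \|c\|,\ \|L\|,\ \|L^{-1}\|\ \le\ \mu:=1+(2e)^3ng^{-4}.
\end{equation}
The matrix $L$ is stored through $a$ and $c$ and applied by fast summation.
\item[line~\ref{l:gen}] The four generators are obtained, in this order, from
Lemma~\ref{lem:rules}(iv), Lemma~\ref{lem:rules}(i), Lemma~\ref{lem:inverse}, and
Lemma~\ref{lem:rules}(ii). The matrix $F$ is stored through the generators of $G_1^{-1}$ and
$\widehat G$.
\end{description}

\begin{theorem}\label{thm:jacobi}
Let $D=\diag(x_1,\dots,x_n)$ satisfy~\eqref{eq:data}, let $|\log|w_i||\le W$ with $W\ge2$, and let
$0<\epsilon<1/2$. Let $Q$ and $T$ solve~\eqref{eq:problem} for $A=D$ and $v=w/\|w\|$, with all
$\beta_j>0$. A deterministic algorithm using $n\polylog(nW/(g\epsilon))$ bit operations computes all
$\alpha_j$ with absolute error at most $\epsilon$ and all $\beta_j$ with relative error at most
$\epsilon$. Within the same bound, it computes $Qy$ or $Q^Ty$ with error at most $\epsilon$ for any
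given $y$ with $\|y\|\le1$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $G=I$, which has the generator $(0,0,\one)$. The recursion has depth
$\lceil\log_2n\rceil$, and the length $r$ of the generators increases by one per level.

Consider a call whose input, taken as exact, has the spectrum of $G$ in $[1/\kappa,\kappa]$ and
$1,\|U\|,\|V\|\le\tau$. We require that the product of the returned factors, and the returned
logarithms, have error at most $\zeta$. By~\eqref{eq:mu}, the spectrum of $\widehat G$ lies in
$[1/(\mu^2\kappa),\mu^2\kappa]$. The same holds for its principal submatrix $G_1$ and its Schur
complement $G_2$.

Put $B=\mu\kappa\tau r$. Lines~\ref{l:u} and~\ref{l:gen} consist of fast summations, one inversion, and
a fixed number of products of matrices with norm $B^{\calO(1)}$. If they are carried out with tolerance
$\zeta'$, then $L$, $F$, $G_1$, $G_2$, and $\log|u_i|$ have errors $B^{\calO(1)}\zeta'$. The computed data
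are exact inputs for the two recursive calls, which we also run with tolerance $\zeta'$. By
Lemma~\ref{lem:perturb}, their outputs differ from $Y_1$, $Y_2$, and the associated $\log\gamma_j$ by
$B^{\calO(1)}\zeta'$. Lemma~\ref{lem:split} now shows that $\zeta'=\zeta/B^{c_1}$ meets the requirement,
for an absolute constant $c_1$.

By Lemma~\ref{lem:rules}, the parameters of the recursive calls satisfy
\[
 \kappa'\le2\mu^2\kappa,\qquad \tau'\le(\mu\kappa)^{\calO(1)}\tau .
\]
Throughout the recursion we thus have $\log\kappa=\calO(\ell^2)$ and $\log\tau=\calO(\ell^3)$, and
$\log(1/\zeta)$ increases by $\calO(\ell^4)$ in total. The logarithms of the weights change by at most
$n\log(1/g)+1$ per level. All quantities remain moderate. Theorem~\ref{thm:select} and
Lemmas~\ref{lem:sum} and~\ref{lem:inverse} therefore apply in every call, and each level costs $\tO(n)$.

Unfolding~\eqref{eq:Y} writes the approximation of $Q$ as a product of $\calO(\log n)$ permutations
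and block diagonal matrices of moderate norm. Each factor, and its transpose, can be applied to any
tolerance with $\tO(n)$ operations. The product of their norms is moderate, which proves the claim on
$Qy$ and $Q^Ty$.

The $\beta_j$ follow from~\eqref{eq:beta} and are returned in floating point form. Finally, let $y$ be
the indicator vector of the even, or of the odd, indices. Since $T$ is tridiagonal,
$(Q^TDQy)_j=\alpha_j$ whenever $y_j=1$. Two such products, with $\epsilon$ reduced by a factor
$\calO(n)$, give the diagonal of $T$.
\end{proof}

An immediate consequence is a fast algorithm for polynomial fitting whose cost does not involve the
condition number of the Vandermonde matrix.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:jacobi}, let $\|y\|\le1$ and $1\le k\le n$. Let $p$ minimize
$\sum_i(w_ip(x_i)-y_i)^2$ among the polynomials of degree less than $k$. Then the vector
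$(w_ip(x_i))_{i=1}^n$ can be computed with error at most $\epsilon$ using $n\polylog(nW/(g\epsilon))$
bit operations.
\end{corollary}
\begin{proof}
This vector equals $Q\diag(I_k,0)Q^Ty$.
\end{proof}

\subsection{Banded and HODLR matrices}\label{sec:banded}

From now on, $\ell=\log(n/\epsilon)$ and $1\le b\le n$. We say that a symmetric matrix is \emph{given in
HODLR form of rank $b$} if, under recursive halving of the indices, every upper off-diagonal block is
given as a sum of at most $b$ products $ac^T$ with $\|a\|,\|c\|\le1$. A matrix of bandwidth $b$ and norm
at most one has this form: each such block has at most $b$ nonzero rows.

The passage to spectral data uses the divide-and-conquer method of Cuppen~\cite{Cu}, accelerated by
fast summation as in~\cite{GE,VXCB,OX}. The next lemma is known in substance. With the working
precision available here, it has a short proof.

\begin{lemma}\label{lem:eig}
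Let $A$ be symmetric and given in HODLR form of rank $b$, with $\|A\|\le1$. With $\tO(b^2n)$ operations
one can compute a diagonal matrix $\Lambda$ and a representation of an orthogonal matrix $Z$ such that
$\|A-Z\Lambda Z^T\|\le\epsilon$. Products of $Z$ or $Z^T$ with a unit vector can be evaluated, to a
tolerance fixed in advance, with $\tO(bn)$ operations.
\end{lemma}
\begin{proof}
Let $\delta$ be a small multiple of $\epsilon/n^3$. Consider first $\diag(d)\pm zz^T$ of order $m$, with
$\|d\|_\infty=\calO(b)$ and $\|z\|=\calO(1)$. After a perturbation of norm $\calO(m\delta)$, the $d_i$ are
at least $\delta$ apart and $|z_i|\ge\delta$. The eigenvalues $\lambda_j$ of the perturbed matrix are the
zeros of $\varphi(t)=1\pm\sum_iz_i^2/(d_i-t)$. They interlace the $d_i$, and the outer one is within
$\|z\|^2$ of the nearest pole.

If $d_i$ is a pole nearest to $\lambda_j$, then $z_i^2/|d_i-\lambda_j|\le1+2\|z\|^2/\delta$. Hence all
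distances between zeros and poles are at least $\delta^{\calO(1)}$. On the relevant intervals, $\varphi$
is monotone with $|\varphi'|\ge\delta^{\calO(1)}$. Simultaneous bisection with Lemma~\ref{lem:sum} thus
finds all $\lambda_j$, to any tolerance, in $\tO(m)$ operations. The orthogonal eigenvector matrix of the
perturbed problem has the entries $z_i/((d_i-\lambda_j)\nu_j)$, where
$\nu_j^2=\sum_iz_i^2/(d_i-\lambda_j)^2$. By the same lemma, this matrix and its transpose can be applied
in $\tO(m)$ operations.

For a diagonal block of $A$ of order $m$, first treat its two halves recursively. After padding with
zeros, their coupling is a sum of at most $b$ terms
\[
 ac^T+ca^T=\tfrac12(a+c)(a+c)^T-\tfrac12(a-c)(a-c)^T .
\]
Add these rank-one matrices one at a time. Each update vector is first transformed, with error at most
$\delta$, by the orthogonal factors accumulated for this block. This costs $\tO(bm)$ per update and
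$\tO(b^2m)$ per block. The matrix $Z$ is the product of all the exact eigenvector matrices. As they are
orthogonal, the backward errors of the at most $2bn$ updates add up to $\calO(bn^2\delta)\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be symmetric with $\|A\|\le1$, and suppose that it has bandwidth $b\ge1$ or is
given in HODLR form of rank $b$. Let $v$ be a unit vector and $0<\epsilon<1/2$. A deterministic algorithm
using $b^2n\polylog(n/\epsilon)$ bit operations computes a symmetric tridiagonal matrix $T$ with
positive subdiagonal such that
\[
 Q^T(A+E)Q=T,\qquad Qe_1=v,\qquad\|E\|\le\epsilon,
\]
for an orthogonal matrix $Q$ and a symmetric matrix $E$. It also returns data from which $Qy$ and
$Q^Ty$ can be computed with error at most $\epsilon$, for any $\|y\|\le1$, using
$bn\polylog(n/\epsilon)$ bit operations.
\end{theorem}
\begin{proof}
We may assume $n\ge2$. Let $\delta$ be a small constant multiple of $\epsilon$. Apply
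Lemma~\ref{lem:eig} with accuracy $\delta$, sort the diagonal entries $\lambda_i$ of $\Lambda$
increasingly, and set $D=\diag(\lambda_i+i\delta/n)$. Then $\|A-ZDZ^T\|\le2\delta$, and the entries of
$D$ lie in $[-2,2]$ and are at least $\delta/n$ apart.

Compute $Z^Tv$ with error at most $\delta$, and replace each entry of modulus less than $\delta/n$ by
$\delta/n$. The resulting vector $w$ satisfies $\|w-Z^Tv\|\le3\delta$ and $\delta/n\le|w_i|\le2$.

After mapping $[-2,2]$ affinely to $[0,1]$, Theorem~\ref{thm:jacobi} applies with $g=\delta/(4n)$ and
$W=\log(n/\delta)$. It provides a representation of an orthogonal matrix $Q_0$ with $Q_0e_1=w/\|w\|$, and
a symmetric tridiagonal $T$ with positive subdiagonal and $\|Q_0^TDQ_0-T\|\le\delta$.

The unit vectors $ZQ_0e_1$ and $v$ are at most $6\delta$ apart. Let $\Omega$ be the plane rotation that
maps the first to the second, so that $\|\Omega-I\|\le6\delta$. Then $Q=\Omega ZQ_0$ is orthogonal,
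$Qe_1=v$, and $E=QTQ^T-A$ has norm $\calO(\delta)$. When evaluating products with $Q$ or $Q^T$ we omit
$\Omega$, which causes a further error of at most $6\delta$.
\end{proof}

By the implicit Q theorem, $T$ and $Q$ are exactly what $n$ steps of the Lanczos method produce for
$A+E$ and $v$ in exact arithmetic. As with bulge chasing in finite precision, $E$ need not be banded,
and $T$ need not be close to the Lanczos matrix of $A$ itself.

\section{Conclusion}

We have shown that a symmetric banded matrix can be tridiagonalized, with prescribed starting vector
and backward error $\epsilon$, using $b^2n\polylog(n/\epsilon)$ bit operations. For fixed $b$, this is
optimal up to the polylogarithmic factor. The decisive step is the reconstruction of a Jacobi matrix
from its spectral data. It becomes a sequence of moderately conditioned Cauchy-like problems once the
interpolation nodes are chosen from a constrained energy problem.

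We have neither optimized the powers of the logarithm nor implemented the algorithm, and it remains
open whether a variant is competitive in double precision. A second open question concerns several
starting vectors, as in the block Lanczos method. Our selection of nodes relies on the product
formula~\eqref{eq:fekete} for Vandermonde determinants, which is not available in that case.

\end{document}
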